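# Three Tasks are Hard: The Complexity of Fitting a Shared Low-Rank Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting one rank-$k$ matrix to $r$ tasks, each with its own inputs and output map, is a least-squares problem whose Hessian is a sum of $r$ Kronecker products. One task is solved by the singular value decomposition. For several tasks, global guarantees have required diagonal structure, very good conditioning, or a relaxed rank. We determine the complexity of the general problem. In dimension $n$, it can be solved to any precision with running time $n^{O(rk^2)}$. If the Hessian has condition number $\kappa$, a $(1+\varepsilon)$-approximation takes time $(rk\kappa/\varepsilon)^{O(rk^2)}$. Both bounds omit a fixed polynomial factor. Under the Exponential Time Hypothesis, both exponents are optimal up to a constant throughout the range $r\ge3$, $k\ge2$, even for approximation within a factor $n$. This range is sharp: with two tasks, or with rank one, $\kappa$ can be replaced by $\log\kappa$. The same exponent describes the landscape unconditionally, since the largest number of connected components of a sublevel set is $n^{\Theta(rk^2)}$.

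## 1 Introduction

Rank constraints underlie reduced-rank regression (Izenman, 1975), model compression (Hsu et al., 2022), and low-rank adaptation (Hu et al., 2022). Often a single low-rank matrix must serve several tasks. The basic quadratic model for this is the *shared low-rank* problem

$$
\mathcal L^\star:=\inf_{\operatorname{rank}X\le k}\mathcal L(X),\qquad \mathcal L(X):=\sum_{\ell=1}^r\|A_\ell XB_\ell-C_\ell\|_F^2. \tag{SLR}
$$

For example, let $X$ be an adapter in a linear network. Task $\ell$ supplies inputs $B_\ell$, a frozen head $A_\ell$, and residual targets $C_\ell$, and (SLR) is the training loss. For nonlinear networks, the same form arises when each task's curvature is modeled by a Kronecker product (Martens & Grosse, 2015; Ritter et al., 2018). It also describes the search for low-rank solutions of multiterm matrix equations (Vandereycken & Vandewalle, 2010; Bioli et al., 2025).

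For $r=1$, (SLR) has a closed-form solution (Sondermann, 1986; Friedland & Torokhti, 2007). If all $A_\ell$ and $B_\ell$ are diagonal, it becomes weighted low-rank approximation. For weight matrices of rank $r$, Razenshteyn et al. (2016) gave an $n^{O(rk^2/\varepsilon)}$-time approximation scheme and a conditional $2^{\Omega(r)}$ lower bound. Their algorithm splits the loss into one regression per row or column, which general $A_\ell,B_\ell$ do not allow. The general problem is instead treated by local methods. We therefore ask:

> *What does it cost to find the best shared rank-$k$ matrix, and how many tasks does it take to make the problem hard?*

**Contributions.** Let $n$ bound the dimensions, let $\kappa$ be the condition number of the Hessian, and let $\mathrm{poly}$ denote a polynomial in the input length whose degree is independent of $r$ and $k$.

⋄ **A high-precision algorithm (§3).** The loss depends on the factors of $X$ through $O(rk^2)$ quadratic statistics. This gives running time $n^{O(rk^2)}\,\mathrm{poly}$ with no assumption on the data.

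⋄ **Approximation schemes (§4).** We replace $n$ in the base by $rk\kappa/\varepsilon$. If $r=2$ or $k=1$, we further replace $\kappa$ by $\log\kappa$.

⋄ **A matching lower bound (§5).** Our main result is that the exponent $rk^2$ is necessary when $r\ge3$ and $k\ge2$. In particular, three tasks already require time $n^{\Omega(k^2)}$. The construction also gives a tight count of the basins of the loss.

| Regime | Time for a $(1+\varepsilon)$-approximation, $\kappa<\infty$ | Excluded under ETH |
|---|---|---|
| $r=1$ (classical) | $\mathrm{poly}$ | |
| $r=2$ or $k=1$ | $(rk\log(2\kappa)/\varepsilon)^{O(rk^2)}\,\mathrm{poly}$ | |
| $r\ge3$ and $k\ge2$ | $\min\{n,\ rk\kappa/\varepsilon\}^{O(rk^2)}\,\mathrm{poly}$ | $(n\kappa)^{o(rk^2)}\,\mathrm{poly}$ |

## 2 Problem setup

*Notations.* We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\operatorname{col}(X)$ for the column space. Singular values $\sigma_i(X)$ are in decreasing order, and $e_i$ is a standard basis vector. The unknown is $X\in\mathbb R^{n_1\times n_2}$, with $k\le\min\{n_1,n_2\}$. It is *feasible* if its rank is at most $k$. All matrix dimensions are at most $n$, where $n\ge2$.

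**The Hessian.** Put $P_\ell=A_\ell^\top A_\ell$, $R_\ell=B_\ell B_\ell^\top$, and $M=\sum_\ell A_\ell^\top C_\ell B_\ell^\top$. Then

$$
\mathcal L(X)=\langle X,\mathcal Q(X)\rangle-2\langle M,X\rangle+\mathcal L(0),\qquad \mathcal Q(X):=\sum_{\ell=1}^rP_\ell XR_\ell. \tag{1}
$$

We set $\|X\|_{\mathcal Q}^2=\langle X,\mathcal Q(X)\rangle$ and $\kappa=\lambda_{\max}(\mathcal Q)/\lambda_{\min}(\mathcal Q)$. If $\kappa<\infty$, the infimum in (SLR) is attained.

**Computational model.** All inputs, including accuracy parameters, are rational and written in binary. Running times count bit operations. Our algorithms are deterministic and return rational factors $U,V$ with $X=UV^\top$. We use the standard fact that the SVD of a rational matrix can be computed with exponentially small backward error in polynomial time. The Exponential Time Hypothesis (ETH) states that 3-SAT on $N$ variables cannot be solved in time $O(2^{cN})$ for some $c>0$.

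We rely on two published results.

**Fact 1** (Grigoriev & Pasechnik, 2005, Theorem 1.2 and Corollary 1.4). *Let $g_1,\dots,g_m$ be integer polynomials of degree at most two in $N$ variables, and let $p$ be an integer polynomial of degree at most $d$ in $m$ variables. The real zero set of $p(g_1,\dots,g_m)$ has $(dN)^{O(m)}$ connected components. A set of points meeting every component can be computed, as real univariate representations, in $(dN)^{O(m)}$ arithmetic operations. The representations have degree $(dN)^{O(m)}$. All integers involved have bit size at most $(dN)^{O(m)}$ times that of the input.*

**Fact 2** (Impagliazzo et al., 2001; Chen et al., 2006). *Under ETH there are $c_0>0$ and $m_0$ such that, for every fixed $m\ge m_0$, the existence of an $m$-clique in a $\nu$-vertex graph cannot be decided in time $O(\nu^{c_0m})$.*

This form of Fact 2 follows from the usual reduction. ETH requires time $2^{\Omega(N)}$ for 3-coloring $N$ vertices. Splitting the vertices into $m$ groups and listing the colorings of each group gives a clique instance with $\nu\le m3^{\lceil N/m\rceil}$.

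## 3 How many numbers determine the loss?

Substituting $X=UV^\top$, where $U$ and $V$ have $k$ columns, into (1) gives

$$
\mathcal L(UV^\top)=\sum_{\ell=1}^r\operatorname{tr}\big((U^\top P_\ell U)(V^\top R_\ell V)\big)-2\operatorname{tr}(U^\top MV)+\mathcal L(0). \tag{2}
$$

The factors have up to $2nk$ entries, but the loss sees only $2rk^2+1$ quadratic functions of them. Fact 1 therefore applies.

**Theorem 1.** *For every $\delta>0$, a feasible $X$ with $\mathcal L(X)\le\mathcal L^\star+\delta$ can be computed in time $n^{O(rk^2)}\,\mathrm{poly}$. Here $n$ needs to bound only the dimensions of $X$.*

The proof is in Appendix A. Since $\delta$ is written in binary, the time is polynomial in $\log(1/\delta)$. If $\kappa<\infty$, the additive guarantee also gives a relative one; see Appendix B.

## 4 Removing the dimension from the base

### 4.1 Any number of tasks

For fixed $V$, the optimal left factor solves

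$$
\sum_{\ell=1}^rP_\ell UH_\ell=MV,\qquad H_\ell:=V^\top R_\ell V. \tag{3}
$$

The operator on the left has only $rk^2$ unknown parameters, so we can guess it. The right-hand side has too many parameters to guess, but it suffices to know a small subspace that nearly contains it.

**Theorem 2.** *If $\kappa<\infty$ and $\varepsilon\in(0,1]$, a feasible $X$ with $\mathcal L(X)\le(1+\varepsilon)\mathcal L^\star$ can be computed in time $(rk\kappa/\varepsilon)^{O(rk^2)}\,\mathrm{poly}$.*

*Proof sketch.* We first subtract a crude rank-$k$ solution, so that all errors are proportional to $\sqrt{\mathcal L^\star}$. The right-hand side of the resulting equation lies close to a known subspace of dimension $(rk\kappa/\varepsilon)^{O(1)}$. Each guess of $(H_\ell)$ maps this subspace to a candidate subspace for $U$. We do the same for $V$ and apply Theorem 1 to every pair of candidates. Appendix B.1 has the full proof. ∎

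**Remark 1.** The proofs of Theorems 1 and 2 use only the form (1) and the nonnegativity of $\mathcal L$. The individual $P_\ell,R_\ell$ need not be symmetric or semidefinite. The theorems thus cover every nonnegative quadratic loss whose Hessian is given as a sum of $r$ Kronecker products. This includes $\sum_{ij}w_{ij}(X_{ij}-T_{ij})^2$ when the nonnegative matrix $(w_{ij})$ has rank $r$.

### 4.2 Two tasks, or rank one

If $r=2$ or $k=1$, a change of factorization makes all the matrices $H_\ell$ diagonal. Their entries then act as scalar task weights, and a geometric grid is fine enough.

**Theorem 3.** *Suppose $\kappa<\infty$, and either $r=2$ or $k=1$. For $\varepsilon\in(0,1]$, a feasible $X$ with $\mathcal L(X)\le(1+\varepsilon)\mathcal L^\star$ can be computed in time $(rk\log(2\kappa)/\varepsilon)^{O(rk^2)}\,\mathrm{poly}$.*

The proof is in Appendix B.2. Because $(\log n)^a\le O(a)^a\,n$, the running time is $f(r,k,\varepsilon)\,\mathrm{poly}$ whenever $\kappa\le n^{O(1)}$. The next section excludes such a bound in the complementary regime.

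## 5 Hardness from three tasks

**Theorem 4.** *Assume ETH. There are absolute constants $c,C>0$ with the following property. Fix any $r\ge3$ and $k\ge2$ with $rk^2\ge C$. No algorithm running in time $O(n^{crk^2})$ always finds a feasible $X$ with $\mathcal L(X)\le n\,\mathcal L^\star$. This holds even if $\kappa\le n^C$ and all entries have at most $C\log n$ bits.*

*Proof sketch.* We store the vertices of a clique in the *individual entries* of $\Theta(r)$ unknown matrices of order $\Theta(k)$. This gives room for $\Theta(rk^2)$ vertices. The obstacle is that we cannot spend a task on each entry. A fixed number of tasks, however, can force extra rows of $X$ to contain all cyclic shifts of other rows. Every entry of interest then has a copy in one column, and a single task imposes an arbitrary linear system on that column. The rank constraint supplies the products needed to test edges.

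This proves the theorem for $r\ge11$. To reach $r=3$, we use two tasks to force a larger matrix to be nearly block diagonal. The third task makes the blocks nearly equal and imposes a different equation on each. See Appendix C for the full proof. ∎

The constant $c$ is the same for all $r$ and $k$. Since $\kappa\le n^C$ in these instances, we obtain the following.

**Corollary 1** (Optimal exponent). *Assume ETH, and consider any sequence of pairs $r\ge3$, $k\ge2$ with $rk^2\to\infty$. Along this sequence, (SLR) has no constant-factor approximation in time $f(r,k)\,(n\kappa)^{o(rk^2)}\,\mathrm{poly}$, for any function $f$.*

The geometry behind this bound needs no complexity assumption.

**Corollary 2** (Number of basins). *Every sublevel set $\{X:\operatorname{rank}X\le k,\ \mathcal L(X)\le t\}$ has $n^{O(rk^2)}$ connected components. For $r,k$ as in Theorem 4, there are arbitrarily large instances with $\kappa\le n^C$ in which some sublevel set has $n^{\Omega(rk^2)}$ components, each containing a local minimum.*

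## 6 Related work

**Rank-constrained quadratic minimization.** Manton et al. (2003) developed local methods for general quadratic metrics. Vandereycken & Vandewalle (2010) and Bioli et al. (2025) developed them for matrix equations. Local search is globally successful under restricted isometry assumptions (Bhojanapalli et al., 2016). Greedy methods succeed if the output rank may grow with the condition number (Axiotis & Sviridenko, 2021). Our algorithms keep the rank at $k$ and assume no low-rank ground truth.

**Weighted low-rank approximation.** The diagonal problem is NP-hard (Gillis & Glineur, 2011). The closest earlier work is Razenshteyn et al. (2016), discussed in §1. Ban et al. (2019) study a regularized version, round weights of small nonnegative rank, and obtain running times whose base is a condition number. Woodruff & Yasuda (2024) obtain polynomial time by allowing an output that is not of low rank. The exponents in the first two of these algorithmic works depend on $1/\varepsilon$, and all three concern diagonal Hessians. Theorems 1–3 have neither restriction. We know of no earlier $n^{\Omega(rk^2)}$ lower bound for (SLR).

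**Techniques.** Algorithms for few quadratic forms go back to Barvinok (1993). Tantipongpipat et al. (2019) applied those of Grigoriev & Pasechnik to fair PCA. For $r=2$ and $k=1$, the parameters in (3) reduce to one Rayleigh quotient, and Li et al. (2025) use this reduction to describe the stationary points of an in-context learning risk. Shi & Wu (2015) enumerate a few quadratic statistics to optimize over product states. We also use barycentric spanners (Awerbuch & Kleinberg, 2008) and cost-preserving SVD truncation in the style of Feldman et al. (2013).

Encoding polynomial equations by rank is classical (Buss et al., 1999). Our shift and three-task gadgets are quantitative relatives of two phenomena in representation theory. Pairs of matrices can encode arbitrary tuples (Gelfand & Ponomarev, 1969), and triples of flags can be much more complicated than pairs (Magyar et al., 1999).

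## 7 Discussion

Our results fix the exponent of (SLR) up to an absolute constant for $r\ge3$ and $k\ge2$. The lower bound is conditional on ETH and is informative only when $rk^2$ is large. Its instances are not diagonal, so it does not apply to weighted low-rank approximation. The algorithms call a real algebraic solver and are not intended as practical methods.

Three questions remain:

1. Is the dependence on $\log\kappa$ in Theorem 3 necessary?
2. How does the exponent change if the output may have rank $2k$?
3. Which natural distributions over tasks exclude the many basins of Corollary 2?

## References

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- K. Axiotis and M. Sviridenko. Local search algorithms for rank-constrained convex optimization. *ICLR*, 2021.
- F. Ban, D. Woodruff, and Q. Zhang. Regularized weighted low rank approximation. *NeurIPS*, 2019.
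- A. Barvinok. Feasibility testing for systems of real quadratic equations. *Discrete Comput. Geom.*, 1993.
- S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- S. Bhojanapalli, B. Neyshabur, and N. Srebro. Global optimality of local search for low rank matrix recovery. *NeurIPS*, 2016.
- I. Bioli, D. Kressner, and L. Robol. Preconditioned low-rank Riemannian optimization for symmetric positive definite linear matrix equations. *SIAM J. Sci. Comput.*, 2025.
- J. Buss, G. Frandsen, and J. Shallit. The computational complexity of some problems of linear algebra. *JCSS*, 1999.
- J. Chen, X. Huang, I. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *JCSS*, 2006.
- D. Feldman, M. Schmidt, and C. Sohler. Turning big data into tiny data. *SODA*, 2013.
- S. Friedland and A. Torokhti. Generalized rank-constrained matrix approximations. *SIAM J. Matrix Anal. Appl.*, 2007.
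- I. Gelfand and V. Ponomarev. Remarks on the classification of a pair of commuting linear transformations in a finite-dimensional space. *Funct. Anal. Appl.*, 1969.
- N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.
- D. Grigoriev and D. Pasechnik. Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets. *Comput. Complexity*, 2005.
- Y.-C. Hsu et al. Language model compression with weighted low-rank factorization. *ICLR*, 2022.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- A. Izenman. Reduced-rank regression for the multivariate linear model. *J. Multivariate Anal.*, 1975.
- Y. Li, D. A. Tarzanagh, A. S. Rawat, M. Fazel, and S. Oymak. Gating is weighting: Understanding gated linear attention through in-context learning. arXiv:2504.04308, 2025.
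- P. Magyar, J. Weyman, and A. Zelevinsky. Multiple flag varieties of finite type. *Adv. Math.*, 1999.
- J. Manton, R. Mahony, and Y. Hua. The geometry of weighted low-rank approximations. *IEEE Trans. Signal Process.*, 2003.
- J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.
- I. Razenshteyn, Z. Song, and D. Woodruff. Weighted low rank approximations with provable guarantees. *STOC*, 2016.
- H. Ritter, A. Botev, and D. Barber. Online structured Laplace approximations for overcoming catastrophic forgetting. *NeurIPS*, 2018.
- Y. Shi and X. Wu. Epsilon-net method for optimizations over separable states. *Theoret. Comput. Sci.*, 2015.
- D. Sondermann. Best approximate solutions to matrix equations under rank restrictions. *Statistische Hefte*, 1986.
- U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. *NeurIPS*, 2019.
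- B. Vandereycken and S. Vandewalle. A Riemannian optimization approach for computing low-rank solutions of Lyapunov equations. *SIAM J. Matrix Anal. Appl.*, 2010.
- D. Woodruff and T. Yasuda. Reweighted solutions for weighted low rank approximation. *ICML*, 2024.

## A Proof of Theorem 1

For rational $t$, let
$$\mathcal Z_t=\{(U,V,w):\ \mathcal L(UV^\top)+w^2=t\}.$$
By (2), this is the zero set of a degree-two polynomial in $2rk^2+2$ quadratic functions of at most $2nk+1\le3n^2$ variables. After clearing denominators, Fact 1 decides whether $\mathcal Z_t$ is empty, and otherwise returns a point, in time $n^{O(rk^2)}\,\mathrm{poly}$.

The set $\mathcal Z_t$ is nonempty exactly when some feasible $X$ has $\mathcal L(X)\le t$. Bisection on $[0,\mathcal L(0)]$ therefore finds a point of $\mathcal Z_t$ with $t\le\mathcal L^\star+\delta/2$.

The representation of this point has degree and bit size at most $D=n^{O(rk^2)}\,\mathrm{poly}$. Its coordinates have magnitude at most $2^{D^{O(1)}}$ and can be approximated to $j$ bits in time $(D+j)^{O(1)}$ (Basu et al., 2006, Chapter 10). Since (2) is a quartic polynomial, rounding $U$ and $V$ to $D^{O(1)}$ bits changes the loss by at most $\delta/2$. Rounding the factors preserves feasibility. ∎

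## B Approximation schemes

Let $\kappa<\infty$. Scale all $A_\ell,C_\ell$ by a common rational number, and enlarge $\kappa$ by a constant factor, so that $I\preceq\mathcal Q\preceq\kappa I$. Put $T=\mathcal Q^{-1}(M)$. Then
$$\mathcal L(X)=\mathcal L(T)+\|X-T\|_{\mathcal Q}^2.$$
If $T$ is feasible, we return it. Otherwise,

$$
\mathcal L^\star\ \ge\ \Delta:=\mathcal L^\star-\mathcal L(T)\ \ge\ \sigma_{k+1}(T)^2\ \ge\ 2^{-\mathrm{poly}}, \tag{4}
$$

because $T$ is rational with polynomial bit size. Thus an exponentially small additive error is also a small relative error.

**Lemma 1.** *Suppose we have a list of pairs $(\mathcal U,\mathcal V)$ of rational subspaces of dimension at most $d$. Suppose that, for some pair, a feasible $X'$ has its columns in $\mathcal U$, its rows in $\mathcal V$, and $\mathcal L(X')\le(1+\varepsilon/2)\mathcal L^\star$. Then a $(1+\varepsilon)$-approximation can be found in time $(2d)^{O(rk^2)}\,\mathrm{poly}$ per pair.*

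*Proof.* Let $U_0,V_0$ be bases for a pair. The function $Y\mapsto\mathcal L(U_0YV_0^\top)$ has the form (1) with $r$ terms. Apply Theorem 1 with $\delta\le\varepsilon\mathcal L^\star/2$, chosen by (4), and keep the best output. ∎

### B.1 Proof of Theorem 2

Set $\eta=\varepsilon/(100\kappa)$ and $K=\lceil16k\kappa^2/\eta^2\rceil$. For a tuple $H$ of $k\times k$ matrices, define an operator on $\mathbb R^{n_1\times k}$ by
$$\mathcal A_H(Z)=\sum_\ell P_\ell ZH_\ell.$$
If $V$ has orthonormal columns and $H_\ell=V^\top R_\ell V$, then $\mathcal A_H(Z)=\mathcal Q(ZV^\top)V$. In that case $I\preceq\mathcal A_H\preceq\kappa I$.

**Step 1: A net of operators.** Let
$$\mathcal C=\{(x^\top R_\ell y)_{\ell\le r}:\ \|x\|,\|y\|\le1\},\qquad P(h)=\sum_\ell h_\ell P_\ell.$$
If $h\in\mathcal C$ arises from $x,y$, then $u^\top P(h)u'=\langle uy^\top,\mathcal Q(u'x^\top)\rangle$. Hence $\|P(h)\|\le\kappa$.

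We compute a basis $h^1,\dots,h^d\in\mathcal C$ of $\operatorname{span}\mathcal C$ in which every point of $\mathcal C$ has coefficients in $[-4,4]$. Start from a basis obtained by taking $x,y$ to be standard basis vectors. The coefficient of $h^j$ is a linear functional $\lambda$, and its maximum absolute value on $\mathcal C$ is $\|\sum_\ell\lambda_\ell R_\ell\|$. Approximate singular vectors with $O(\log n)$-bit entries give a point attaining at least half of this maximum. If its coefficient is at least $2$ in absolute value, substitute it for $h^j$. Each substitution at least doubles the volume spanned by the basis, and this volume can grow by at most $2^{\mathrm{poly}}$ overall. The process therefore ends in polynomial time with the required basis.

Now let $V$ have orthonormal columns and $H_\ell=V^\top R_\ell V$. For each position $(a,b)$, the vector $((H_\ell)_{ab})_\ell$ lies in $\mathcal C$. Thus
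$$\mathcal A_H(Z)=\sum_{j=1}^dP(h^j)Z\Theta_j\qquad\text{with }\Theta_j\in[-4,4]^{k\times k}.$$
Round the entries of the $\Theta_j$ to a grid of spacing $\eta/(rk\kappa)$. This produces a tuple $H'$ with $\|\mathcal A_{H'}-\mathcal A_H\|\le\eta$, and hence $\|\mathcal A_{H'}^{-1}\|\le2$. The grid does not depend on $V$ and has $(rk\kappa/\varepsilon)^{O(rk^2)}$ points.

**Step 2: Candidate subspaces.** Since $\mathcal Q\succeq I$, the Frobenius distance from $T$ to the feasible set is at most $\sqrt\Delta$. Compute a rational feasible $T_0$ within twice that distance, and put $E=T-T_0$. Then $\|E\|_F\le2\sqrt\Delta$.

An approximate SVD gives $\mathcal Q(E)=G+N$, where $G$ is rational, $\operatorname{rank}G\le K$, and
$$\|N\|\le\frac{2\|\mathcal Q(E)\|_F}{\sqrt K}\le4\kappa\sqrt{\Delta/K}\le\eta\sqrt{\Delta/k}.$$
Let $\mathcal S=\operatorname{col}(G)+\sum_\ell P_\ell\operatorname{col}(T_0)$, which has dimension at most $K+rk$.

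For each grid point $H'$ with $\mathcal A_{H'}$ invertible, let $\mathcal U_{H'}$ be spanned by $\operatorname{col}(T_0)$ and the columns of all matrices $\mathcal A_{H'}^{-1}(S)$ with $\operatorname{col}(S)\subseteq\mathcal S$. Such matrices $S$ form a space of dimension $k\dim\mathcal S$. Therefore
$$\dim\mathcal U_{H'}\le k+k^2(K+rk).$$

**Step 3: One candidate is accurate.** Write a minimizer as $X^\star=UV^\top$ with $V^\top V=I$. Put $H_\ell=V^\top R_\ell V$ and $Z=U-T_0V=(X^\star-T_0)V$. Then $\|Z\|_F\le3\sqrt\Delta$, and
$$X^\star-T=ZV^\top-T_0(I-VV^\top)-E.$$
Optimality in $U$ gives $\mathcal Q(X^\star-T)V=0$, which reads
$$\mathcal A_H(Z)=S+NV,\qquad S:=\mathcal Q\big(T_0(I-VV^\top)\big)V+GV.$$
The columns of $S$ lie in $\mathcal S$. For the grid point $H'$ from Step 1,
$$\|Z-\mathcal A_{H'}^{-1}(S)\|_F\le2\big(\eta\|Z\|_F+\sqrt k\,\|N\|\big)\le8\eta\sqrt\Delta.$$
Writing $\Pi_{\mathcal U}$ for the orthogonal projection onto $\mathcal U=\mathcal U_{H'}$, we obtain $\|(I-\Pi_{\mathcal U})X^\star\|_F\le8\eta\sqrt\Delta$.

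The same construction for the transposed problem gives a list containing some $\mathcal V$ with $\|X^\star(I-\Pi_{\mathcal V})\|_F\le8\eta\sqrt\Delta$. The feasible matrix $X'=\Pi_{\mathcal U}X^\star\Pi_{\mathcal V}$ then satisfies
$$\|X'-T\|_{\mathcal Q}^2\le(1+16\eta\sqrt\kappa)^2\Delta\le(1+\varepsilon/2)\Delta.$$
Lemma 1 completes the proof. ∎

### B.2 Proof of Theorem 3

Set $\eta=\varepsilon/200$ and $K=k+\lceil32k/\eta^2\rceil$.

**Step 1: Truncating the targets.** For a matrix $C$, let $C^{(j)}$ be its rank-$j$ truncated SVD, and put $N=C-C^{(K)}$. If $\operatorname{rank}Y\le k$, then
$$\|Y-C^{(k)}\|_F\le2\|Y-C\|_F,\qquad \|N\|\le\frac{\|Y-C\|_F}{\sqrt{K-k}}.$$
The matrix $N$ is orthogonal to both $C^{(K)}$ and $C^{(k)}$, and $Y-C^{(k)}$ has rank at most $2k$. Hence
$$\Big|\|Y-C^{(K)}\|_F^2+\|N\|_F^2-\|Y-C\|_F^2\Big|=2\big|\langle N,Y-C^{(k)}\rangle\big|\le4\sqrt{\tfrac{2k}{K-k}}\,\|Y-C\|_F^2\le\eta\|Y-C\|_F^2.$$

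Apply this to each $C_\ell$, computing rational truncations $\widehat C_\ell$ of rank at most $K$ with exponentially small error. Let $\widehat{\mathcal L}$ be the loss with targets $\widehat C_\ell$. The numerical errors change the square roots of the losses by exponentially small amounts, which are negligible by (4). There is therefore a constant $b\ge0$ such that

$$
|\widehat{\mathcal L}(X)+b-\mathcal L(X)|\le2\eta\,\mathcal L(X)\qquad\text{for all feasible }X. \tag{5}
$$

**Step 2: Decoupling the columns.** Let $X$ have rank $k'\le k$. Choose a basis $v_1,\dots,v_{k'}$ of its row space, consisting of unit vectors, that makes every $V^\top R_\ell V$ diagonal. For $k=1$ this is trivial. For $r=2$, we have $R_1+R_2\succ0$ because $\mathcal Q\succ0$, so the two forms can be diagonalized simultaneously by congruence.

Write $X=\sum_tu_tv_t^\top$ and put $h_{\ell t}=\|B_\ell^\top v_t\|^2$. Let $c_{\ell t}=\widehat C_\ell B_\ell^\top v_t/h_{\ell t}$, with $c_{\ell t}=0$ if $h_{\ell t}=0$. For each $\ell$ the vectors $B_\ell^\top v_t$ are orthogonal, so

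$$
\widehat{\mathcal L}(X)=b_V+\sum_t\sum_\ell h_{\ell t}\|A_\ell u_t-c_{\ell t}\|^2. \tag{6}
$$

Here $b_V$ does not depend on the $u_t$, and $b_V\ge0$ by Bessel's inequality.

**Step 3: Rounding the weights.** Fix $t$ and drop it from the notation. Let $f(u)=\sum_\ell h_\ell\|A_\ell u-c_\ell\|^2$. Since $v$ is a unit vector, $I\preceq P(h)\preceq\kappa I$.

Fix rationals $p_\ell\in[\|P_\ell\|,2\|P_\ell\|]$. Each $P_\ell$ is semidefinite, so $h_\ell p_\ell\le2\kappa$. Call $\ell$ *light* if $h_\ell p_\ell<\eta^2/r$, and *heavy* otherwise. Set $h'_\ell=0$ for light indices. For heavy indices, round $h_\ell$ down so that $h'_\ell p_\ell$ has the form $(\eta^2/r)(1+\eta)^j$. Each $h'_\ell$ then ranges over a fixed set of $J=O(\eta^{-1}\log(r\kappa/\eta))$ values.

Split $f=f_{\rm H}+f_{\rm L}$ into its heavy and light terms. The light part of $P(h)$ has norm at most $\eta^2$, so the heavy part is at least $I/2$. In particular, $P(h')$ is invertible. The minimizer of $\sum_\ell h'_\ell\|A_\ell u-c_\ell\|^2$ is
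$$u'=P(h')^{-1}\sum_\ell h'_\ell A_\ell^\top c_\ell\ \in\ \mathcal U_{h'}:=P(h')^{-1}\sum_\ell A_\ell^\top\operatorname{col}(\widehat C_\ell),$$
and $\dim\mathcal U_{h'}\le rK$. By the rounding, $f_{\rm H}(u')\le(1+\eta)f_{\rm H}(u)$. Moreover,
$$\tfrac12\|u'-u\|^2\le\sum_{\ell\text{ heavy}}h_\ell\|A_\ell(u'-u)\|^2\le2f_{\rm H}(u')+2f_{\rm H}(u)\le6f(u).$$
It follows that $\sqrt{f_{\rm L}(u')}\le\sqrt{f_{\rm L}(u)}+4\eta\sqrt{f(u)}$. Together these bounds give $f(u')\le(1+25\eta)f(u)$.

**Step 4: Both sides.** List all sums of $k$ subspaces $\mathcal U_{h'}$. There are at most $J^{rk}$ such sums, each of dimension at most $rkK$. By (6) and Step 3, any feasible $X$ can be replaced by one whose columns lie in a listed subspace. The replacement does not enlarge the row space, and it multiplies $\widehat{\mathcal L}$ by at most $1+25\eta$.

Apply this to a minimizer of $\mathcal L$, and then apply the transposed statement to the result. The second replacement does not enlarge the column space. By (5), the final matrix has loss at most
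$$(1+25\eta)^2\,\frac{1+2\eta}{1-2\eta}\,\mathcal L^\star\le(1+\varepsilon/2)\mathcal L^\star.$$
Lemma 1 completes the proof. ∎

## C Lower bounds

In this appendix, multiplicative constants in $O(\cdot)$ may depend on the fixed parameters $r,k,s$. Exponents are absolute.

Let $\Gamma$ be a graph on $\{1,\dots,\nu\}$ with no isolated vertices, where $\nu$ is sufficiently large. View its edge set $\mathcal E$ as a symmetric set of ordered pairs. A vector $z\in\{1,\dots,\nu\}^m$ is a *clique* if $(z_i,z_j)\in\mathcal E$ for all $i<j$.

### C.1 Storing a clique in the entries of a matrix

**Lemma 2.** *Fix $s\ge1$ and $k\ge2$. Put $q=\lfloor k/2\rfloor$ and $m=sq^2$, and assume $m\ge2$. In polynomial time one can construct $s+9$ equations $A_pXB_p=C_p$ and a list $\phi(X)$ of $m$ entries of $X$ such that:*

1. *For every clique $z$, some feasible $X$ satisfies all the equations, with $\phi(X)=z$ and $\|X\|_F=O(\nu^2)$.*
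2. *If $X$ is feasible, $\|X\|_F\le\nu^4$, and $\|A_pXB_p-C_p\|_F\le\nu^{-20}$ for all $p$, then $\phi(X)$ is within $1/4$ of a clique in every coordinate.*

*All dimensions are $O(\nu^2)$, and $X$ has at least $\nu$ rows. The data are integers of magnitude at most $\nu$, with $\|A_p\|=O(\nu^2)$ and $\|B_p\|=O(1)$.*

*Proof.* **Step 1: A bilinear system.** Introduce a variable $x_{ijab}$ for all $i<j\le m$ and $(a,b)\in\mathcal E$. Consider

$$
\sum_{(a,b)\in\mathcal E}x_{ijab}=1,\qquad x_{ijab}\,z_i=a\,x_{ijab},\qquad x_{ijab}\,z_j=b\,x_{ijab}. \tag{7}
$$

A clique $z$ gives a solution: take $x_{ijab}$ to be the indicator of $(a,b)=(z_i,z_j)$.

Conversely, suppose real $(x,z)$ satisfy each equation to within $1/(10\nu^2)$. For each pair $i<j$, some edge $(a,b)$ has $|x_{ijab}|\ge1/(2\nu^2)$. For this edge, $|z_i-a|\le1/5$ and $|z_j-b|\le1/5$. So $z$ is within $1/5$ of a clique.

**Step 2: Few matrix equations.** Arrange the coordinates of $z$ as the entries of $Z_1,\dots,Z_s\in\mathbb R^{q\times q}$. Let $\Pi$ be the cyclic shift of order $q$. We build an unknown matrix $Y$ with $q$ columns.

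Consider a product $xz_i$ in (7), where $z_i=(Z_\ell)_{\alpha\beta}$. For this product, give $Y$ two *base rows* $y$ and $y'$. Their intended values are
$$y=xe_\alpha^\top,\qquad y'=yZ_\ell,\qquad\text{so that}\quad y'_\beta=xz_i.$$
For each base row, add $q-1$ further rows, intended to be its successive cyclic shifts. In total, $Y$ has $O(\nu^2)$ rows.

Row selection matrices $S_\ell,S'_\ell$ collect these relations into the first two groups of equations below:

$$
S_0Y\Pi=S_0'Y,\qquad S_\ell YZ_\ell=S_\ell'Y\quad(1\le\ell\le s),\qquad FYe_1=f. \tag{8}
$$

Each selection matrix picks any row at most once, so its norm is at most one.

By the first equation, every entry of every base row has a copy in the first column of $Y$. Thus $FYe_1=f$ can express any linear conditions on the base rows. We use it to impose the following:

- In each base row $y$, all entries other than $y_\alpha$ vanish.
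- The two entries $y_\alpha$ that represent the same variable $x$ agree. We take the first as the value of $x$.
- The system (7) holds with each product replaced by its entry $y'_\beta$.

The matrix $F$ has $O(\nu^2)$ nonzero entries, each of magnitude at most $\nu$. Each of its rows has $\ell_1$-norm $O(\nu^2)$, and $\|F\|=O(\nu^2)$.

Suppose (8) holds entrywise to within $\tau$, and all $|z_i|\le\rho$ with $\rho\ge1$. Copies then differ from their originals by $O(\tau)$. The three listed conditions hold for the base rows to within $O(\nu^2\tau)$, and so $y'_\beta=xz_i+O(\nu^2\rho\tau)$. Therefore

$$
\text{each equation of (7) holds to within }O(\nu^2\rho\tau). \tag{9}
$$

**Step 3: The rank supplies the products.** First let $k=2q$. The intended matrix is
$$
X=\begin{bmatrix}X_{00}&X_{01}\\X_{10}&X_{11}\end{bmatrix}
=\begin{bmatrix}I_{2q}\\ \operatorname{diag}(Y,Y)\end{bmatrix}\begin{bmatrix}I_{2q}&W\end{bmatrix},
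\qquad
W=\begin{bmatrix}Z_1&\cdots&Z_s\\-I_q&\cdots&-I_q\end{bmatrix}.
$$
For an arbitrary $X$ of this shape, read the $Z_\ell$, and hence $\phi(X)=z$, from the top half of $X_{01}$. Split $X_{10}$ into four equal blocks $Y_{11},Y_{12},Y_{21},Y_{22}$, and put $Y=Y_{11}$. Let $X_{11}^{(\ell)}$ be the $\ell$-th group of $q$ columns of $X_{11}$. Impose

$$
\begin{gathered}
X_{00}=I,\qquad [\,0\ \ I_q\,]X_{01}=[-I_q\ \cdots\ -I_q],\qquad Y_{12}=0,\qquad Y_{21}=0,\\
[\,I\ \ I\,]X_{10}\begin{bmatrix}I_q\\-I_q\end{bmatrix}=0,\qquad
[\,S_0\ \ S_0'\,]X_{10}\begin{bmatrix}\Pi\\-I_q\end{bmatrix}=0,\qquad FY_{11}e_1=f,\\
[\,S_\ell\ \ S_\ell'\,]X_{11}^{(\ell)}=0\quad(1\le\ell\le s).
\end{gathered} \tag{10}
$$

These are $s+7$ equations of the form $A_pXB_p=C_p$, with the stated norm bounds. Add two trivial equations to bring the count to $s+9$.

For a clique $z$, the intended $X$ satisfies (10). Its matrix $Y$ has $O(1)$ nonzero rows, with entries at most $\nu$. Hence $\|X\|_F=O(\nu^2)$, which proves the first claim.

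For the second claim, we allow the slightly weaker bounds $\|X\|_F\le\rho:=2\nu^4$ and violation at most $\tau:=2\nu^{-20}$. Then $X_{00}$ is invertible and $\|X_{00}^{-1}-I\|\le2\tau$. Since $\operatorname{rank}X\le2q$, the Schur complement vanishes:
$$X_{11}=X_{10}X_{00}^{-1}X_{01}.$$
By (10), $X_{10}$ is within $O(\tau)$ of $\operatorname{diag}(Y,Y)$, and $X_{01}$ is within $\tau$ of $W$. It follows that
$$X_{11}=\operatorname{diag}(Y,Y)\,W+O(\rho^2\tau).$$
Thus (8) holds to within $O(\rho^2\tau)$. By (9), the system (7) holds to within $O(\nu^2\rho^3\tau)=O(\nu^{-6})$. Step 1 now places $\phi(X)$ within $1/5$ of a clique.

**Step 4: Odd rank.** If $k=2q+1$, use the bordered matrix
$$\begin{bmatrix}X&g\\h^\top&\gamma\end{bmatrix}.$$
Replace the two trivial equations by the requirements that its last row and its last column equal the last standard basis vector. The first claim is immediate.

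For the second claim, $X-gh^\top/\gamma$ has rank at most $2q$ and is within $2\nu^{-40}$ of $X$. It satisfies the weaker bounds used in Step 3. Hence $\phi(X)$ is within $1/4$ of a clique. ∎

### C.2 Proof of Theorem 4

Put $\Lambda=\nu^{30}$. We construct an instance with at most $r$ terms, together with a list $\phi$ of $m\ge rk^2/20000$ entries, having two properties:

**(a)** Every clique equals $\phi(X)$ for some feasible $X$ of loss $O(\nu^4)$.

**(b)** If a feasible $X$ has loss at most $\nu^8$, then $\phi(X)$ is within $1/3$ of a clique in every coordinate.

**Case 1: $r\ge11$.** Apply Lemma 2 with $s=r-10$. Then $m\ge(r/11)(k/3)^2$. Use the $r$-term loss
$$\mathcal L(X)=\|X\|_F^2+\Lambda^2\sum_{p=1}^{s+9}\|A_pXB_p-C_p\|_F^2.$$
Property (a) is the first claim of the lemma. A loss of at most $\nu^8$ forces $\|X\|_F\le\nu^4$ and violations of at most $\nu^{-26}$. Property (b) follows from the second claim.

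**Case 2: $3\le r\le10$.** Here $k$ is large, because $rk^2\ge C$. Apply Lemma 2 with $s=1$ and rank $k'=\lfloor k/11\rfloor$. This gives ten equations, and $m=\lfloor k/22\rfloor^2\ge rk^2/20000$.

The new unknown $\mathbf X$ has $11\times11$ blocks $X^{ij}$, indexed by $0\le i,j\le10$. Each block has the shape of the matrix in Lemma 2. Put $\phi(\mathbf X)=\phi(X^{00})$. Define the following block matrices, with identities of the appropriate sizes and $1\le p\le10$:

- $\mathbf D=\operatorname{diag}(I,\Lambda I,\dots,\Lambda^{10}I)$.
- $\mathbf J$ is a vertical stack of eleven identities.
- Block row $p$ of $\mathbf E$ has $I$ in position $p$, $-I$ in position $0$, and zeros elsewhere.
- Block column $p$ of $\mathbf B$ has $B_p$ in position $p$ and zeros elsewhere.
- $\mathbf A=\operatorname{diag}(A_1,\dots,A_{10})\,\mathbf E$ and $\mathbf C=\operatorname{diag}(C_1,\dots,C_{10})$.

The loss has three terms:

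$$
\mathcal L(\mathbf X)=\|\mathbf D\mathbf X\mathbf D^{-1}\|_F^2+\|\mathbf D^{-1}\mathbf X\mathbf D\|_F^2+
\left\|\begin{bmatrix}\Lambda\mathbf A\\ \mathbf E\end{bmatrix}\mathbf X\begin{bmatrix}\Lambda\mathbf J&\mathbf B\end{bmatrix}-\begin{bmatrix}0&\Lambda\mathbf C\\0&0\end{bmatrix}\right\|_F^2. \tag{11}
$$

The first two terms give weight $2$ to each diagonal block and weight at least $\Lambda^2$ to every other block. The third term equals

$$
\Lambda^4\|\mathbf{AXJ}\|_F^2+\Lambda^2\|\mathbf{AXB}-\mathbf C\|_F^2+\Lambda^2\|\mathbf{EXJ}\|_F^2+\|\mathbf{EXB}\|_F^2. \tag{12}
$$

If $\mathbf X$ is block diagonal, then $\mathbf{EXJ}$ is the stack of the differences $X^{pp}-X^{00}$, and
$$\mathbf{EXB}=\operatorname{diag}(X^{pp}B_p)_p,\qquad \mathbf{AXB}=\operatorname{diag}(A_pX^{pp}B_p)_p.$$

To prove (a), take $\mathbf X=\operatorname{diag}(X,\dots,X)$, with $X$ from Lemma 2. Its rank is at most $11k'\le k$, and the first three terms of (12) vanish. Its loss is $22\|X\|_F^2+\sum_p\|XB_p\|_F^2=O(\nu^4)$.

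To prove (b), let $\mathbf X$ be feasible with loss at most $\nu^8$, and put $\tau=\nu^{-26}$. The first two terms of (11) give $\|\mathbf X\|_F\le\nu^4$ and bound the Frobenius norm of the off-diagonal part by $\tau$. The two middle terms of (12) then give
$$\|X^{pp}-X^{00}\|_F=O(\tau),\qquad \|A_pX^{00}B_p-C_p\|_F=O(\nu^2\tau).$$
So $\operatorname{diag}(X^{00},\dots,X^{00})$ is within $O(\tau)$ of a matrix of rank at most $k$. Its singular values are those of $X^{00}$, each repeated eleven times. Since $k<11(k'+1)$, the Eckart–Young theorem gives
$$\sum_{i>k'}\sigma_i(X^{00})^2=O(\tau^2).$$
The rank-$k'$ truncation of $X^{00}$ is therefore within $O(\tau)$ of $X^{00}$. It has norm at most $\nu^4$ and violates each equation by $O(\nu^{-24})$. Lemma 2 now gives (b).

**Completing the reduction.** Add zero terms, if needed, to obtain exactly $r$ terms. In both cases $\nu\le n=O(\nu^2)$ and $I\preceq\mathcal Q\preceq O(\Lambda^{20})I$. For an absolute $C$ and large $\nu$, we thus have $\kappa\le n^C$, and all entries have at most $C\log n$ bits.

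If $\Gamma$ has an $m$-clique, then (a) gives $n\mathcal L^\star=O(\nu^6)\le\nu^8$. By (b), rounding $\phi$ at any factor-$n$ approximate solution produces a clique, which can be verified directly. An approximation algorithm running in time $O(n^{crk^2})$ would therefore decide $m$-clique in time $O(\nu^{c_1(cm+1)})$, for an absolute constant $c_1$. Choose $c$ small and $C$ large enough that $m\ge m_0$ and $c_1(cm+1)\le c_0m$. This contradicts Fact 2. ∎

### C.3 Proof of Corollary 2

The map $(U,V,w)\mapsto UV^\top$ sends the set $\mathcal Z_t$ of Appendix A continuously onto the sublevel set. Fact 1 gives the upper bound; its component bound also holds for real coefficients, so $t$ may be arbitrary.

For the lower bound, apply Appendix C.2 to the complete graph and take $t=\nu^8$. By (b), the continuous map $\phi$ sends the sublevel set into disjoint closed cubes of radius $1/3$ centered at the cliques. By (a), it meets every one of these cubes. The number of components is therefore at least
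$$\nu(\nu-1)\cdots(\nu-m+1)=n^{\Omega(rk^2)}.$$
Since $\mathcal Q\succ0$, the components are compact, and there are finitely many of them. A minimizer of $\mathcal L$ on any one component is thus a local minimum on the feasible set. ∎
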